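# A short proof that the closest product state can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given copies of an unknown $n$-qubit state $\rho$, we want a product state whose fidelity with $\rho$ is within $\varepsilon$ of the best possible. Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell and Tang showed that one can be found in time $n^{\mathrm{poly}(1/\varepsilon)}$. We give a short, elementary proof of this theorem, with running time $2^{O(1/\varepsilon)}\,\mathrm{poly}(n)$.

The algorithm chooses the qubits one at a time. Each is an eigenvector of a $2\times2$ matrix determined by a *hint* operator, and the hint performs a random walk. The analysis has two lemmas: a poor output exposes an error in the hint, and a random step reduces an exposed error with constant probability. We also recover the version of the theorem that outputs a cover of all good product states.

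## 1 Introduction

How hard is it to find the best unentangled description of a quantum state? Such a description is the state's mean-field approximation, and for pure states its quality determines the geometric measure of entanglement [WG03]. Finding it from copies is a basic case of agnostic tomography [GIKL24].

**Problem 1.1 (Closest product state).** Given $\varepsilon\in(0,1)$ and copies of an arbitrary $n$-qubit state $\rho$, find a product state $|u\rangle=|u_1\rangle\otimes\cdots\otimes|u_n\rangle$ with
$$\langle u|\rho|u\rangle\ge \mathrm{OPT}-\varepsilon,\qquad\text{where }\ \mathrm{OPT}=\max_{\text{product }|\pi\rangle}\langle\pi|\rho|\pi\rangle .$$

The main theorem of Bakshi et al. [BBK+24] solves this problem, and estimates $\mathrm{OPT}$ to error $\varepsilon$, with $n^{\mathrm{poly}(1/\varepsilon)}$ copies and time. Two other proofs have appeared since [CC26, BHN26]. All three use spectral truncation to reach a space of bounded dimension, search that space, and turn the result back into a product state. We show that a greedy pass over the qubits, perturbed at random and repeated, is enough.

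### 1.1 Results

**Theorem 1.2 (Learning the closest product state, Section 4).** Problem 1.1 can be solved with probability at least $0.99$ using $2^{O(1/\varepsilon)}\,\mathrm{poly}(n)$ copies and time. The same algorithm estimates $\mathrm{OPT}$ to within $\varepsilon$.

Since $2^{O(1/\varepsilon)}\le n^{O(1/\varepsilon)}$, this contains the main theorem of [BBK+24] as stated in their introduction. It assumes nothing about $\rho$ or $\mathrm{OPT}$, and it measures one copy at a time. The best earlier bound of this form that we know has $2^{\tilde O(1/\varepsilon^8)}$ in place of $2^{O(1/\varepsilon)}$ [BHN26]. We have not optimized constants.

The entire proof is in Sections 3 and 4. It uses only the Hadamard test and the inequalities of Cauchy–Schwarz, Markov, Hoeffding and Paley–Zygmund. It needs no nets, dimension reduction, dynamic programming, polynomial optimization or auxiliary learning algorithm.

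**Covers.** Bakshi et al. deduce their theorem from a more detailed one [BBK+24, Theorem 5.2], which outputs a cover of all product states of fidelity at least $\eta$. Our argument gives this too, within their resource bounds. It is not needed for Theorem 1.2.

**Theorem 1.3 (Covers, Theorem 5.2).** An $(\eta,\varepsilon)$-good cover can be found with $\mathrm{poly}(n,1/\varepsilon)$ copies, $\mathrm{poly}(n)$ gates per copy, and $n^{\mathrm{poly}(1/\varepsilon)}$ classical time.

### 1.2 Related work

**Earlier proofs.** The original proof [BBK+24] grows a cover one qubit at a time. Each extension uses tomography on a subspace of low Hamming weight, a reduction to constrained polynomial optimization, and a solver for that problem. Bernasconi and Malavolta [BM26] extend this approach to qudits and signed objectives.

Cedillo Vayson de Pradenne and Cotler [CC26] learn the closest matrix product state of a given bond dimension. For product states they use polynomially many copies and time $(n/\varepsilon)^{O(1/\varepsilon^2)}$. Their proof has four stages:

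1. Repeated calls to the improper learner of [BBK+24] find a relevant subspace.
2. A net over that subspace reduces the problem to pure targets.
3. Singular value shrinkage compresses each target.
4. A dynamic program over further nets optimizes against it.

Bao, Helsen and Nguyen [BHN26] gave the first algorithm we know of whose exponent in $n$ does not depend on $\varepsilon$. They combine a random coloring of the sites, spectral projections implemented from copies, Werner's cloning channel, and the high-fidelity learner of [BBK+24].

These later papers also treat settings that we do not, namely qudits and, in [CC26], tensor networks.

**Ideas we borrow.** Sweeping through the qubits is the framework of [BBK+24]. With an ideal hint, our step is the coordinate update of the higher-order power method [DDV00]. Telescoping squared norms along the chain is used to control truncation errors in [CC26, BM26]. Our potential argument is of the kind used for the perceptron [Nov62] and for weak regularity [FK99]. That a few corrections can steer a long computation is familiar from [Aar05] and from guess-then-greedy algorithms for dense problems [MS08]. To our knowledge, the hinted eigenvector rule and its analysis (Lemma 3.3) are new.

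## 2 Technical overview

**Why plain greedy fails.** Suppose we take $u_k$ to be the top eigenvector of the state of qubit $k$, conditioned on the earlier qubits being $u_1,\dots,u_{k-1}$. On the uniform superposition of the strings of weight one, this rule picks $|0\rangle$ for the first $n-2$ qubits. Its fidelity is therefore at most $2/n$, although $\mathrm{OPT}\ge1/e$.

**Hints.** We apply the same rule to $\rho H$ in place of $\rho$, for an operator $H$. The ideal hint $Z$ is a multiple of $|\pi\rangle\langle\pi|$, where $\pi$ is optimal. We cannot guess $Z$, but the sweep succeeds as soon as $H$ nearly agrees with $Z$ on $2n+1$ linear *tests*, which the sweep itself produces.

**Why $n$ stays out of the exponent.** All but one of the tests are attached to the events "qubit $k$ is the first to disagree with $u$". These events are disjoint. So in the inner product defined by $\rho$, the squared norms of the tests sum to at most $3$. A randomly signed sum of the tests thus has constant length. If $H$ fails the tests, this sum correlates with $Z-H$ with constant probability, and a step along it lowers the squared distance to $Z$ by $\Omega(\varepsilon)$. That distance starts at $1$, so $O(1/\varepsilon)$ lucky steps suffice.

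### 2.1 Notation

We assume $n\ge2$. For a vector $\phi$, write $F(\phi)=\langle\phi|\rho|\phi\rangle$. For a product state $u$, write $u_{<k}=u_1\otimes\cdots\otimes u_{k-1}$, and similarly $u_{\le k}$ and $u_{>k}$. An operator on some of the qubits acts as the identity on the rest. A *product contraction* is a tensor product of $2\times2$ matrices of operator norm at most $1$. These are closed under multiplication.

On operators we use the positive semidefinite form
$$\langle A,B\rangle=\operatorname{tr}(A^\dagger\rho B),\qquad \|A\|_\rho^2=\langle A,A\rangle=\operatorname{tr}(\rho AA^\dagger).$$
The correctness arguments use only $\rho\succeq0$ and $\operatorname{tr}\rho\le1$. Running times count arithmetic operations and arbitrary two-qubit gates.

## 3 Sweeping with a hint

This section describes the greedy pass and gives a condition under which it succeeds.

> **Algorithm 3.1 (Sweep).**
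>
> **Input:** An operator $H$ and a tolerance $\tau\in(0,1)$.
>
> **Output:** A product state $u$ and a family of tests $\mathcal T$.
>
> **Procedure:** For $k=1,\dots,n$:
>
> 1. Obtain an estimate $\hat M_k$ of the $2\times2$ matrix $M_k=\langle u_{<k}|\operatorname{tr}_{>k}(\rho H)|u_{<k}\rangle$.
> 2. Let $\lambda_k,\mu_k$ be the eigenvalues of $\hat M_k$, with $|\lambda_k|\ge|\mu_k|$. Let $u_k$ be a unit eigenvector for $\lambda_k$, and let $v_k$ be a unit vector orthogonal to $u_k$.
> 3. Set $P_k=|u_{\le k}\rangle\langle u_{\le k}|$, $\ Q_k=|u_{<k}v_k\rangle\langle u_{<k}v_k|$, and $L_k=|u_{<k}v_k\rangle\langle u_{\le k}|$.
>
> Choose $j$ maximizing $|\mu_j|$. Return $u=u_{\le n}$ and $\mathcal T=\{P_j,\,Q_1,\dots,Q_n,\,L_1,\dots,L_n\}$.

Call the sweep *accurate* if $\|\hat M_k-M_k\|_{\rm op}\le\tau/\sqrt n$ for all $k$. In the basis $(u_k,v_k)$,
$$\hat M_k=\begin{pmatrix}\lambda_k&*\\0&\mu_k\end{pmatrix},\qquad M_k=\begin{pmatrix}\langle P_k,H\rangle&*\\ \langle L_k,H\rangle&\langle Q_k,H\rangle\end{pmatrix}.\tag{1}$$
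With $P_0=I$ we have $P_{k-1}=P_k+Q_k$, so for every $k$,
$$I=P_k+Q_1+\dots+Q_k .\tag{2}$$
Since $L_kL_k^\dagger=Q_k$, it follows that
$$\sum_{A\in\mathcal T}\|A\|_\rho^2=\operatorname{tr}(\rho P_j)+2\sum_k\operatorname{tr}(\rho Q_k)\le3.\tag{3}$$

**Definition 3.2 (Targets).** Let $\beta=\sqrt{\mathrm{OPT}}$. A *target* is a product state $\pi$ for which $\alpha=\sqrt{F(\pi)}$ is positive and $\tau\le\alpha^2/(50\beta)$. Its *ideal hint* is $Z=|\pi\rangle\langle\pi|/\alpha$, which has $\|Z\|_\rho=1$. A product state $u$ *captures* $\pi$ if
$$F(u)\ge\alpha^2-\Delta^2\quad\text{and}\quad|\langle\pi|u\rangle|\ge\alpha-\Delta,\qquad\text{where }\Delta=4\beta\tau/\alpha .$$

Theorem 1.2 needs only an optimal target, for which $\alpha=\beta$ and $\Delta=4\tau$. For every target, $\tau\le0.02\alpha$ and $\Delta\le0.08\alpha$.

**Lemma 3.3 (Passing the tests suffices).** Let $\pi$ be a target with ideal hint $Z$. If a sweep is accurate and
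$$\sum_{A\in\mathcal T}|\langle A,Z-H\rangle|^2\le\tau^2,$$
then its output $u$ captures $\pi$.

*Proof.* Let $|\psi\rangle=\rho|\pi\rangle/\alpha$. Then $\langle A,Z\rangle=\langle\pi|A^\dagger|\psi\rangle$ for every operator $A$. By Cauchy–Schwarz, $|\langle\phi|\psi\rangle|^2\le F(\phi)$ for every vector $\phi$. Define
$$a_k=\langle u_{\le k}\pi_{>k}|\psi\rangle,\qquad a_k'=\langle u_{<k}v_k\pi_{>k}|\psi\rangle,\qquad b_k=\langle\pi_{\le k}|u_{\le k}\rangle,\qquad b_k'=\langle\pi_{\le k}|u_{<k}v_k\rangle .$$
Because $u_{\le k}\otimes\pi_{>k}$ is a product state, $|a_k|\le\beta\le1$. Also
$$\langle P_k,Z\rangle=a_kb_k,\qquad\langle Q_k,Z\rangle=a_k'b_k',\qquad\langle L_k,Z\rangle=a_k'b_k .$$
Pairing (2) with $Z$, and taking the expectation of (2) in the state $\pi$, gives
$$\alpha=a_kb_k+\sum_{i\le k}a_i'b_i',\qquad\qquad 1=|b_k|^2+\sum_{i\le k}|b_i'|^2 .\tag{4}$$
By (1), accuracy, the hypothesis and the triangle inequality,
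$$\sum_k|a_k'b_k|^2\le(2\tau)^2,\qquad|a_k'b_k'-\mu_k|\le2\tau\ \text{ for all }k,\qquad|a_jb_j-\lambda_j|\le2\tau .\tag{5}$$

*No single term $a_k'b_k'$ is large.* By (5),
$$|a_jb_j|\cdot|a_j'b_j'|=|a_jb_j'|\cdot|a_j'b_j|\le2\beta\tau\le(\alpha/5)^2 .$$
So one of the two factors on the left is at most $\alpha/5$. Since $|\mu_j|\le|\lambda_j|$, either case gives $|\mu_j|\le\alpha/5+2\tau$. By the choice of $j$, every $k$ satisfies
$$|a_k'b_k'|\le|\mu_j|+2\tau\le0.28\,\alpha .\tag{6}$$

*The overlap with $\pi$ stays large.* We show by induction that $|b_k|\ge\alpha/(2\beta)$. If this holds for all $i<k$, then (5) gives $\sum_{i<k}|a_i'|^2\le\Delta^2$. Hence $|\sum_{i<k}a_i'b_i'|\le\Delta\le0.08\alpha$ by Cauchy–Schwarz and (4). Now (4) and (6) give
$$\beta|b_k|\ge|a_kb_k|\ge\alpha-0.08\alpha-0.28\alpha\ge\alpha/2 ,$$
which completes the induction.

*Conclusion.* It follows from (5) that $\sum_{i\le n}|a_i'|^2\le\Delta^2$. Cauchy–Schwarz in (4) with $k=n$ then gives both
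$$\alpha^2\le|a_n|^2+\Delta^2\le F(u)+\Delta^2\qquad\text{and}\qquad\alpha\le|b_n|+\Delta=|\langle\pi|u\rangle|+\Delta.\qquad\square$$

The proof never compares the eigenvectors of $\hat M_k$ with those of $M_k$, so it needs no eigenvalue gap.

## 4 Finding a hint by a random walk

This section proves Theorem 1.2. Between sweeps, the algorithm adds the tests to the hint with random signs.

> **Algorithm 4.1 (Walk).**
>
> **Input:** A tolerance $\tau\in(0,1)$.
>
> **Output:** A list of $T=\lceil401/\tau^2\rceil$ product states.
>
> **Procedure:** Set $H=0$. Repeat $T$ times:
>
> 1. Run Algorithm 3.1, with enough samples to be accurate with probability at least $1/2$. Record its output $u$.
> 2. Set $H\leftarrow H+\frac{\tau}{200}G$, where $G=\sum_{A\in\mathcal T}\xi_AA$ and the $\xi_A$ are independent and uniform in $\{\pm1\pm\mathrm i\}$.

### 4.1 Showing correctness

**Lemma 4.2 (Failing the tests gives progress).** Fix a family $\mathcal T$ satisfying (3) and an operator $E$ with $s^2:=\sum_{A\in\mathcal T}|\langle A,E\rangle|^2\ge\tau^2$. With probability at least $1/32$,
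$$\big\|E-\tfrac{\tau}{200}G\big\|_\rho^2\le\|E\|_\rho^2-\tfrac{\tau^2}{400}.$$

*Proof.* The variable $X=\operatorname{Re}\langle G,E\rangle$ is the sum of the real and imaginary parts of the numbers $\langle A,E\rangle$, taken with independent uniform signs. So $X$ is symmetric, $\mathbb EX^2=s^2$, and $\mathbb EX^4\le3s^4$. The Paley–Zygmund inequality gives $\Pr[X^2\ge s^2/4]\ge(3/4)^2/3=3/16$, and hence $\Pr[X\ge\tau/2]\ge3/32$.

By (3), $\mathbb E\|G\|_\rho^2\le6$, so Markov's inequality gives $\Pr[\|G\|_\rho^2>96]\le2/32$. Thus with probability at least $1/32$ we have both $X\ge\tau/2$ and $\|G\|_\rho^2\le96$. In that case
$$\big\|E-\tfrac{\tau}{200}G\big\|_\rho^2-\|E\|_\rho^2=-\tfrac{\tau}{100}X+\tfrac{\tau^2}{40000}\|G\|_\rho^2\le-\tfrac{\tau^2}{400}.\qquad\square$$

**Corollary 4.3.** For any fixed target $\pi$, the walk records a state capturing $\pi$ with probability at least $64^{-T}$.

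*Proof.* Call a round *lucky* if its state captures $\pi$, or if it lowers $\|Z-H\|_\rho^2$ by at least $\tau^2/400$. Condition on the earlier rounds. The sweep is accurate with probability at least $1/2$. When it is, either Lemma 3.3 applies, or Lemma 4.2 applies with $E=Z-H$. So the round is lucky with conditional probability at least $1/64$, and all $T$ rounds are lucky with probability at least $64^{-T}$.

The potential $\|Z-H\|_\rho^2$ starts at $1$ and is never negative, so it cannot drop by $\tau^2/400$ in all $T$ rounds. If all rounds are lucky, one of them therefore captures $\pi$. $\square$

### 4.2 Showing running time

**Claim 4.4 (Hadamard test).** For a product contraction $C$, we can estimate $\operatorname{tr}(\rho C)$ to error $\gamma$, with failure probability $\delta$, using $O(\gamma^{-2}\log(2/\delta))$ copies and $O(n)$ gates per copy.

*Proof.* Write a factor of $C$ in singular value form as $V\operatorname{diag}(\cos t_1,\cos t_2)W$. It is the average of the two unitaries $V\operatorname{diag}(e^{\pm\mathrm it_1},e^{\pm\mathrm it_2})W$. Choosing one of the two independently on each qubit gives a product unitary $U$ with $\mathbb EU=C$. The Hadamard tests for $U$ and $-\mathrm iU$ then return $\pm1$ variables with means $\operatorname{Re}\operatorname{tr}(\rho C)$ and $\operatorname{Im}\operatorname{tr}(\rho C)$. Repeat with fresh $U$ and apply Hoeffding's inequality. $\square$

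**Claim 4.5.** One walk uses $\mathrm{poly}(n,1/\tau)$ copies and time.

*Proof.* Store $H$ as a combination of at most $m=T(2n+1)$ product contractions, with coefficients of modulus at most $1$. For $x,y\in\{0,1\}$, the entry
$$\langle y|M_k|x\rangle=\operatorname{tr}\big(\rho H\,|u_{<k}x\rangle\langle u_{<k}y|\big)$$
is then a combination, with the same coefficients, of numbers $\operatorname{tr}(\rho C)$ for product contractions $C$. Estimate each by Claim 4.4 with $\gamma=\tau/(2m\sqrt n)$ and $\delta=1/(8mn)$. A sweep makes at most $4mn$ estimates, so it is accurate with probability at least $1/2$. $\square$

*Proof of Theorem 1.2.* Set $\tau=\sqrt\varepsilon/50$, so that $T=O(1/\varepsilon)$, and run $6\cdot64^T$ independent walks. Use Claim 4.4 to estimate $F(u)$ for every recorded $u$ by a number in $[0,1]$, with error $\varepsilon/4$ and total failure probability $0.005$. Output the state with the largest estimate, together with that estimate. The cost is $2^{O(1/\varepsilon)}\mathrm{poly}(n)$.

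Suppose the final estimates are correct. If $\mathrm{OPT}<\varepsilon$, every product state is a valid answer, and the reported estimate lies in $[0,\mathrm{OPT}+\varepsilon/4]$.

If $\mathrm{OPT}\ge\varepsilon$, an optimal $\pi$ is a target. By Corollary 4.3, except with probability $e^{-6}<0.005$, some recorded $u$ has $F(u)\ge\mathrm{OPT}-16\tau^2\ge\mathrm{OPT}-\varepsilon/2$. The largest estimate then lies in $[\mathrm{OPT}-3\varepsilon/4,\ \mathrm{OPT}+\varepsilon/4]$, and the output has fidelity at least $\mathrm{OPT}-\varepsilon$. $\square$

## 5 Good product state covers

Corollary 4.3 applies to every target, optimal or not. In this section we use that to obtain the cover version of the theorem.

For product states $\phi,\phi'$, let $\theta_k(\phi,\phi')=\arccos|\langle\phi_k|\phi_k'\rangle|$. This is half the angle on the Bloch sphere, so it obeys the triangle inequality. The *tangent distance* of [BBK+24] is $d_{\tan}=(\sum_k\tan^2\theta_k)^{1/2}$. As they observe,
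$$1+d_{\tan}(\phi,\phi')^2\le\prod_k(1+\tan^2\theta_k)=|\langle\phi|\phi'\rangle|^{-2}.\tag{7}$$

**Definition 5.1 ([BBK+24]).** A set $\mathcal C$ of product states is an *$(\eta,\varepsilon)$-good cover* if:

1. every $c\in\mathcal C$ has $F(c)\ge\eta-\varepsilon$;
2. distinct members are at tangent distance at least $2/\eta$;
3. every product state $\phi$ with $F(\phi)\ge\eta$ is within tangent distance $3/\eta$ of a member.

**Theorem 5.2.** Let $\eta,\delta\in(0,1)$ and $\varepsilon\in(0,\eta/3)$. An $(\eta,\varepsilon)$-good cover can be found with probability at least $1-\delta$ using $\mathrm{poly}(n,1/\varepsilon)\log(2/\delta)$ copies, $\mathrm{poly}(n)$ gates per copy, and $n^{\mathrm{poly}(1/\varepsilon)}\,\mathrm{poly}(\log(2/\delta))$ classical time.

Since $\mathrm{poly}(n,1/\varepsilon)\le\mathrm{poly}(n)^{1+\log(1/\varepsilon)}$, these bounds imply those of [BBK+24, Theorem 5.2].

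Set $\zeta=\varepsilon/100$. Write $f=\sqrt F$, which is a seminorm bounded by the Euclidean norm. Let $\mathcal N$ be a $(\zeta/n)$-net of the unit vectors of $\mathbb C^2$, of size $\mathrm{poly}(n/\zeta)$. Every product state $\phi$ *rounds* to some $\pi\in\mathcal N^{\otimes n}$ with $\|\phi-\pi\|_2\le\zeta$ and all $\theta_k(\phi,\pi)\le\zeta$.

### 5.1 Listing candidates

Tangent distance has no triangle inequality, so we need candidates that are close to the target on every qubit. Guessing a few qubits achieves this.

**Lemma 5.3.** Suppose $\operatorname{tr}(\rho C)$ can be computed in time $\mathrm{poly}(n/\zeta)$ for product contractions $C$. In time $n^{\mathrm{poly}(1/\zeta)}\log(2/\delta)$ we can compute a list of product states with the following property, except with probability $\delta/2$. For every product state $\phi$ with $f(\phi)\ge10\zeta$, some listed $w$ satisfies
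$$\min\{f(w),\,|\langle\phi|w\rangle|\}\ge f(\phi)-3\zeta\qquad\text{and}\qquad\theta_k(\phi,w)\le2\zeta\ \text{ for all }k .$$

*Proof.* For each $S\subseteq[n]$ with $|S|\le\zeta^{-6}$ and each $x\in\mathcal N^{\otimes S}$, consider the operator $\langle x|\rho|x\rangle$ on the qubits outside $S$. Run $\lceil64^T\log(2|\mathcal N|^n/\delta)\rceil$ walks on it with $\tau=\zeta^2$, computing each $M_k$ classically. For each recorded $u$, list all states obtained from $x\otimes u$ by replacing at most $\zeta^{-4}$ factors with elements of $\mathcal N$. If $S=[n]$, just list $x$. This takes the stated time.

Fix $\pi\in\mathcal N^{\otimes n}$ with $\alpha=f(\pi)\ge9\zeta$, and write $\Pi_S=|\pi_S\rangle\langle\pi_S|$. Starting from $S=\varnothing$, add any qubit that lowers $\operatorname{tr}(\rho\Pi_S)$ by more than $\zeta^6$. This stops with $|S|\le\zeta^{-6}$ and
$$\operatorname{tr}\big(\rho\,\Pi_S(I-\Pi_{\{k\}})\big)\le\zeta^6\quad\text{for all }k.\tag{8}$$

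The restriction of $\pi$ to the qubits outside $S$ is a target for $\langle\pi_S|\rho|\pi_S\rangle$, with $\Delta\le\zeta$. By Corollary 4.3, except with probability $\delta/(2|\mathcal N|^n)$, some recorded $u$ gives a state $y=\pi_S\otimes u$ with $f(y)\ge\alpha-\zeta$ and $|\langle\pi|y\rangle|\ge\alpha-\zeta$. By a union bound, assume this for all such $\pi$.

Let $B=\{k:\theta_k(\pi,y)>\zeta\}$. By (7), $|B|\zeta^2\le\zeta^{-2}$. So the state $w$ obtained from $y$ by replacing $y_k$ with $\pi_k$ for $k\in B$ is listed. It has $|\langle\pi|w\rangle|\ge|\langle\pi|y\rangle|$ and all $\theta_k(\pi,w)\le\zeta$.

Moreover, $\Pi_By=cw$ with $|c|\le1$, and $y-cw=\Pi_S(I-\Pi_B)y$. Since $I-\Pi_B\preceq\sum_{k\in B}(I-\Pi_{\{k\}})$, (8) gives
$$F(y-cw)\le\operatorname{tr}\big(\rho\,\Pi_S(I-\Pi_B)\big)\le|B|\zeta^6\le\zeta^2 .$$
Thus $f(w)\ge\alpha-2\zeta$. The lemma follows by taking $\pi$ to be the rounding of $\phi$. $\square$

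### 5.2 Saving copies

We will run Lemma 5.3 on a classical proxy for $\rho$. The construction is the sequential truncation of Cramer et al. [CPF+10], which was adapted to arbitrary states in [BBK+24, Appendix B]. We include a proof.

**Lemma 5.4.** With $\mathrm{poly}(n/\zeta)\log(2/\delta)$ copies and time, and $\mathrm{poly}(n/\zeta)$ gates per copy, we can find an operator $\hat\rho$ with the following properties, except with probability $\delta/2$:

- $\hat\rho\succeq0$ and $\operatorname{tr}\hat\rho\le1$;
- $\hat f(\phi)=\langle\phi|\hat\rho|\phi\rangle^{1/2}$ is within $\zeta$ of $f(\phi)$ for every product state $\phi$;
- $\operatorname{tr}(\hat\rho C)$ is computable in time $\mathrm{poly}(n/\zeta)$ for product contractions $C$.

*Proof.* Let $\kappa=\zeta^2/(3(n+1)^2)$, $V_0=\mathbb C$ and $\rho_k=\operatorname{tr}_{>k}\rho$. Given $V_{k-1}$, let $\sigma_k$ be a Hermitian estimate, within $\kappa$ in operator norm, of the compression of $\rho_k$ to $V_{k-1}\otimes\mathbb C^2$. Let $V_k$ be spanned by the eigenvectors of $\sigma_k$ with eigenvalue above $2\kappa$. Each has weight above $\kappa$ in $\rho_k$, so $\dim V_k\le1/\kappa$. We abort if this bound fails. Let $R_k$ project onto $V_k$, and set $\hat\rho=R_n(\sigma_n-\kappa I)R_n$.

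We have $0\preceq\hat\rho\preceq R_n\rho R_n\preceq\hat\rho+2\kappa I$. This gives the first property, and also $|\hat f(\phi)-f(R_n\phi)|\le\sqrt{2\kappa}$. For a product state $\phi$, we can write $(R_{k-1}-R_k)\phi=d\otimes\phi_{>k}$, where $d\in V_{k-1}\otimes\mathbb C^2$ is orthogonal to $V_k$ and $\|d\|_2\le1$. Hence $F(d\otimes\phi_{>k})\le\langle d|\rho_k|d\rangle\le3\kappa$. Summing over $k$ gives $f(\phi-R_n\phi)\le n\sqrt{3\kappa}$, and the second property follows.

Store each inclusion $V_k\subseteq V_{k-1}\otimes\mathbb C^2$ as an isometry $W_k$ in orthonormal coordinates. The compression of $C_1\otimes\cdots\otimes C_k$ to $V_k$ is given by $X_0=1$ and $X_k=W_k^\dagger(X_{k-1}\otimes C_k)W_k$. This gives the third property.

It remains to obtain $\sigma_k$. To prepare a unit vector $z\in V_{k-1}\otimes\mathbb C^2$, prepare its coordinate vector and apply $W_{k-1},\dots,W_1$ in turn, as in [SSV+05]. Each step acts on $O(\log(1/\kappa))$ qubits and costs $\mathrm{poly}(1/\kappa)$ gates. Swap tests then estimate $\langle z|\rho_k|z\rangle$. By polarization, $O(\kappa^{-2})$ such estimates, with error a small multiple of $\kappa^2$, determine $\sigma_k$. $\square$

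### 5.3 Pruning the list

*Proof of Theorem 5.2.* We first obtain a list, and estimates $\hat f(w)$ within $\zeta$ of $f(w)$ for its members. The list will have the property that every product state $\phi$ with $F(\phi)\ge\eta$ has a listed $w$ with
$$\min\{\hat f(w),\,|\langle\phi|w\rangle|\}\ge\sqrt\eta-4\zeta\qquad\text{and}\qquad\theta_k(\phi,w)\le2\zeta\ \text{ for all }k.\tag{9}$$

If $\varepsilon\ge1/n$, apply Lemma 5.3 to the operator $\hat\rho$ of Lemma 5.4. This uses $\mathrm{poly}(n)$ gates per copy.

If $\varepsilon<1/n$, list all of $\mathcal N^{\otimes n}$, which has size $2^{\mathrm{poly}(1/\varepsilon)}$, and let $w$ be the rounding of $\phi$. For the estimates we use classical shadows [HKP20]. These estimate the fidelities of $\rho$ with any $m$ given pure states to error $\gamma$, with failure probability $\delta$, from $O(\gamma^{-2}\log(2m/\delta))$ random Clifford measurements. Each measurement uses $O(n^2)$ gates, and direct evaluation takes time $2^{O(n)}$ per state and measurement. Taking $\gamma=\zeta^2$ meets all the stated bounds.

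Now discard the listed states with $\hat f(w)<\sqrt\eta-4\zeta$. From the rest, greedily choose a maximal subset $\mathcal C$ with pairwise tangent distances at least $2/\eta$. Property 2 holds by construction. Property 1 holds because $(\sqrt\eta-5\zeta)^2\ge\eta-\varepsilon$.

For property 3, take $\phi$ and $w$ as in (9). By maximality, some $c\in\mathcal C$ has $d_{\tan}(w,c)<2/\eta$. Since $\zeta\le\eta/300$, we have $|\langle\phi|w\rangle|^2\ge0.97\eta$. Then (7) and the inequality $x-1\le x^2/4$ give $d_{\tan}(\phi,w)\le0.52/\eta$.

Put $s_k=\tan\theta_k(w,c)<2/\eta$ and $t_k=\tan\theta_k(\phi,w)\le\eta/100$. As $s_kt_k\le0.02$, the two angles sum to less than a right angle, and the addition formula gives $\tan\theta_k(\phi,c)\le(s_k+t_k)/0.98$. Therefore
$$d_{\tan}(\phi,c)\le\frac{2+0.52}{0.98\,\eta}<\frac3\eta.\qquad\square$$
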